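\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[arrow,matrix]{xy}

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Kill}{\mathit{kill}}
\newcommand{\Rem}{\mathit{rem}}
\newcommand{\Min}{\mathit{min}}
\newcommand{\ret}{\rightsquigarrow}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{A Short Correctness Proof for Logical Retraction in
Constraint Handling Rules with Justifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fr\"uhwirth added justifications to Constraint Handling Rules (CHR) and gave
two rules that retract a constraint together with its consequences. His
correctness theorem says that once these rules are exhausted, the state
reached could have been computed without the retracted constraint. It concerns
the abstract semantics of CHR and programs whose rule bodies have no built-in
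constraints other than $\true$ and $\false$.

We give a short proof of this theorem under the same assumptions. One
commutation lemma and an induction show that the constraint can always be
killed in the very first step. No translation of states or computations is
needed. The lemma also replaces the separate critical pair analysis behind his
confluence theorem, for rules whose bodies do not contain the built-in $\false$.
That restriction is necessary for confluence and is not needed for correctness.
\end{abstract}

\section{Introduction}

In CHR with justifications \cite{Fru17}, each constraint is labelled with the
premises it depends on, and a constraint removed by a rule is kept on record.
The request $\Kill(f)$ withdraws the premise $f$. One rule then deletes what
was derived from $f$, and another restores what was removed because of $f$.
These rules may interleave freely with those of the program, so the program can
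go on working with constraints that are about to be deleted. The main theorem
of \cite{Fru17}, its Theorem~3, says that this does no harm.

The theorem is evident if the withdrawn constraint is deleted before anything
else happens. We reduce the general case to this one. The reason the reduction
works is that a program step which uses a withdrawn premise is a detour:
retracting what it has added leads back to the state it started from.

\myparagraph{Minimum Example}
Take the rule $\Min(N) \backslash \Min(M) \Leftrightarrow N{\leq}M \,|\, \true$
from \cite{Fru17} and the state
\[ S \;=\; \Min(0)^{\{f\}} \land \Min(1)^{\{g\}} \land \Kill(f). \]
Although $\Min(0)$ has been withdrawn, it can still remove $\Min(1)$, which gives
\[ \Min(0)^{\{f\}} \land \Rem(\Min(1)^{\{g\}})^{\{f,g\}} \land \Kill(f). \]
The record of the removal depends on $f$. So $\Min(1)$ can be revived, and we
are back at $S$.

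\myparagraph{Contributions and Overview of the Paper}
Sections~2 and~3 recall the setting of \cite{Fru17}: the abstract semantics,
and rule bodies whose only built-in constraints are $\true$ and $\false$.
Programs need not terminate or be confluent.
\begin{itemize}
\item Section~4.1 proves that a retraction step commutes with every step that
does not end in failure. Confluence of retraction with each rule that does not
produce $\false$ is an immediate consequence.
\item Section~4.2 derives the full correctness theorem by one induction.
\end{itemize}
The proofs use only the definitions. Section~5 compares them with the original
ones and credits the ideas they draw on.

\section{Preliminaries}

\subsection{Abstract Syntax of CHR}

A constraint is either \emph{built-in} or \emph{user-defined}. A \emph{state}
is a conjunction of constraints, read as a multiset. A \emph{program} consists
of finitely many rules
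\[ K \,\backslash\, R \Leftrightarrow C \mid B. \]
The \emph{head} $K \land R$ is a non-empty conjunction of user-defined
constraints, and the \emph{guard} $C$ is a conjunction of built-in ones. As in
\cite{Fru17}, the \emph{body} $B$ is made up of user-defined constraints,
$\true$ and $\false$.

\subsection{Abstract Operational Semantics of CHR}

\begin{definition}[State Equivalence]\label{def:eq}
{\rm
Two states with user-defined parts $U_1,U_2$ and built-in parts $E_1,E_2$ are
\emph{equivalent} if, for some ordering of the conjuncts,
\[ \models \forall (E_1 \rightarrow \exists \bar y\, (U_1{=}U_2 \land E_2))
   \land \forall (E_2 \rightarrow \exists \bar x\, (U_1{=}U_2 \land E_1)). \]
Here $U_1{=}U_2$ equates the conjuncts position by position, and $\bar x$ and
$\bar y$ are the variables private to the first and to the second
state.\footnote{One may also fix a set of global variables that are never
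counted as private \cite{RBF09,BF13}. Nothing below changes.}
}
\end{definition}
We identify states that are linked by equivalences. A state is \emph{failed} if
its built-in part is unsatisfiable. All failed states are equivalent.

\begin{definition}[Transition]\label{def:step}
{\rm
Each renamed copy of a rule $K \backslash R \Leftrightarrow C \mid B$ gives the
\emph{steps}
\[ K \land R \land C \land D \;\mapsto\; K \land B \land C \land D, \]
where the state $D$ is the \emph{context}. We write $\mapsto^*$ for a finite,
possibly empty, sequence of steps and $\mapsto^{\leq n}$ for a sequence of at
most $n$ steps.
}
\end{definition}
In this semantics every rule applies to a failed state, and the result is
failed again.

\section{CHR with Justifications (CHR$^{\mathcal J}$)}

\emph{Justifications} $f,g,\ldots$ are distinct constants. The user-defined
constraints of CHR$^{\mathcal J}$ have the forms
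\[ G^F, \qquad \Rem(G^{F'})^F, \qquad \Kill(f), \]
where $G$ is an atomic user-defined constraint of the given program and $F,F'$
are sets of justifications. The symbols $\Rem$ and $\Kill$ are reserved.
Constraints of the first two forms are said to \emph{carry} the members of $F$.

\begin{definition}[Rules with Justifications \cite{Fru17}]
{\rm
Each given rule
$\bigwedge_i K_i \,\backslash\, \bigwedge_j R_j \Leftrightarrow C \mid B$
is replaced by the \emph{program rule}
\[ \bigwedge_i K_i^{F_i} \;\backslash\; \bigwedge_j R_j^{F'_j}
   \;\Leftrightarrow\; C \;\mid\; \bigwedge_j \Rem(R_j^{F'_j})^F \land B^F,
   \qquad F=\bigcup_i F_i \cup \bigcup_j F'_j. \]
In $B^F$, each user-defined constraint of $B$ is labelled with $F$. The sets
$F_i$ and $F'_j$ are arbitrary.
}
\end{definition}

\section{Logical Retraction Using Justifications}

\begin{definition}[Rules for Logical Retraction \cite{Fru17}]
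{\rm
For every unreserved constraint symbol $c$, with $G=c(X_1,\ldots,X_n)$ for
distinct variables $X_i$, and for all $F$, $F'$ and $f \in F$, the following
rules are added:
\begin{align*}
\textrm{kill}:   &\quad \Kill(f) \;\backslash\; G^F \Leftrightarrow \true,\\
\textrm{revive}: &\quad \Kill(f) \;\backslash\; \Rem(G^{F'})^F
                   \Leftrightarrow G^{F'}.
\end{align*}
}
\end{definition}
From now on $\mapsto$ is a step by any rule, and $\ret$ is a
\emph{retraction step}, that is, a step by kill or revive.

Call a constraint \emph{doomed} in a state if it carries some $f$ for which
$\Kill(f)$ is present. A retraction step \emph{retracts} one doomed constraint:
it deletes $G^F$, or it unwraps $\Rem(G^{F'})^F$ to $G^{F'}$.

This description does not depend on how a non-failed state is written. Indeed,
two constraints equated in Definition~\ref{def:eq} have the same symbols and
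justifications. Deleting both, or unwrapping both, preserves the equivalence,
since it adds no condition to $U_1{=}U_2$ and makes no private variable shared.

\subsection{Confluence of Logical Retraction}

\begin{lemma}[Commutation]\label{lem:comm}
{\rm
Let $S \ret S'$ and $S \mapsto T$, where $T$ is not failed. Then there is a
state $T'$ with $T \ret^* T'$ and $S' \mapsto^{\leq 1} T'$.
\[
\xymatrix{
 S \ar@{|->}[r] \ar@{~>}[d] & T \ar@{~>}[d]^{*} \\
 S' \ar@{|->}[r]^{\leq 1}   & T'
}
\]

\myparagraph{Proof}
The state $S$ is not failed either. Write it as the head, guard and context of
the step $S \mapsto T$. Then $S'$ arises by retracting a conjunct $x$ that
carries some $f$ with $\Kill(f)$ in $S$. No rule removes $\Kill(f)$, so it is
also in $T$.
\begin{enumerate}
\item If $x$ is in the context, let $T'$ result from retracting $x$ in $T$.
The same rule, with the changed context, gives $S' \mapsto T'$.
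\item If $x$ is in the head of kill or revive, both steps retract $x$.
Take $T'=T=S'$.
\item If $x$ is in the head of a program rule, then every user-defined
constraint added by the rule carries $f$, and $\false$ is not added. Retracting
each of these constraints once deletes $B^F$ and restores the removed part of
the head. Hence $T \ret^* S \ret S'$. Take $T'=S'$. \qed
\end{enumerate}
}
\end{lemma}

Two states are \emph{joinable} if some state can be reached from both. A
\emph{critical pair} consists of the results of applying two rules to a state
in which their heads overlap. The next statement corresponds to Theorem~2 of
\cite{Fru17}. It is a by-product and is not used for correctness.

\begin{theorem}[Confluence of Logical Retraction]
{\rm
Let $S \ret S'$, and let $S \mapsto T$ by kill, by revive, or by a program rule
without $\false$ in its body. Then $S'$ and $T$ are joinable. In particular,
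all critical pairs of kill or revive with such rules are joinable, whatever
the justification sets.

\myparagraph{Proof}
If $S$ is failed, then $S'$ and $T$ are failed and thus equal. Otherwise $T$ is
not failed, and Lemma~\ref{lem:comm} applies. \qed
}
\end{theorem}

The assumption of \cite{Fru17} that each $\Kill(f)$ occurs at most once is not
needed. The exclusion of $\false$ is not stated there, but it is necessary as
long as $\false$ is a built-in constraint. With the rule
$c \Leftrightarrow \false$, the state $c^{\{f\}} \land \Kill(f)$ leads both to
$\Kill(f)$ and to failure, and these are not joinable.

\subsection{Correctness of Logical Retraction}

We now prove Theorem~3 of \cite{Fru17}, where $A$ is written $A^{\mathcal J}$
and $Z$ is written $B^{\mathcal J} \land \Rem(R)^{\mathcal J}$. Rule bodies may
contain $\false$.

\begin{theorem}[Correctness of Logical Retraction]
{\rm
Let $f$ not occur in the state $A$. Suppose that
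\[ A \land G^{\{f\}} \land \Kill(f) \;\mapsto^*\; Z \land \Kill(f) \]
and that neither kill nor revive applies to the last state. Then
$A \mapsto^* Z$.

\myparagraph{Proof}
Let $W_n=\{S \mid S \mapsto^{\leq n} Z \land \Kill(f)\}$. The state
$Z \land \Kill(f)$ is not failed, since kill does not apply to it. So no member
of $W_n$ is failed.

We show by induction that $W_n$ is closed under retraction steps. For $W_0$
this holds because its only member has none. Now let $S \in W_{n+1}$ and
$S \ret S'$. Then $S \notin W_0$, so $S \mapsto T$ for some $T \in W_n$.
Lemma~\ref{lem:comm} gives $T'$ with $T \ret^* T'$ and
$S' \mapsto^{\leq 1} T'$. By induction $T' \in W_n$, and so $S' \in W_{n+1}$.

The initial state lies in some $W_n$. Killing $G^{\{f\}}$ at once therefore
gives
\[ A \land \Kill(f) \;\mapsto^*\; Z \land \Kill(f). \]
A rule body mentions only justifications from its head. Hence, throughout this
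computation, $f$ occurs only in $\Kill(f)$, and $\Kill(f)$ stays in the context
of every step. Deleting it from all states gives $A \mapsto^* Z$. \qed
}
\end{theorem}

The proof allows $A$ to contain built-in constraints, $\Rem$ constraints and
requests $\Kill(g)$ for other justifications. It also shows that the new
computation is no longer than the given one. If no rule at all applies to
$Z \land \Kill(f)$, then none applies to $Z$, since $\Kill(f)$ can be added to
any context.

\section{Related Work}

The calculus and both theorems are due to Fr\"uhwirth \cite{Fru17}.
Justifications had earlier been used to adapt CHR derivations by Wolf,
Gruenhagen and Geske \cite{WGG00}.

In \cite{Fru17} the two theorems have independent proofs. Confluence is shown
by listing the overlaps of rules and comparing the states of each critical
pair. Correctness is shown with a function $\mathit{strip}$ that predicts the
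outcome of exhaustive retraction. It is defined recursively on states by four
equations and extended to transitions by two more. It is then evaluated on each
kind of transition, and finally compared with the effect of the rules on the
last state. The proof given here has no such function and never determines the
outcome of exhaustive retraction. Its only case distinction is the one in
Lemma~\ref{lem:comm}, which serves both theorems. According to its abstract,
the journal version \cite{Fru20} also tightens the results for confluent
programs. Its full text was not available to us, so this comparison is with
\cite{Fru17}.

Undoing a program step by kill and revive, as in the third case of
Lemma~\ref{lem:comm}, is the idea of Fr\"uhwirth's confluence proof. What we
add is that this idea already yields correctness, provided one records the
shape of the diagram: only retraction steps on one side, and at most one step
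on the other. In abstract rewriting this shape is called strong commutation.
Our induction is a special case of the proof of Hindley's commutation lemma
\cite{Hin64}; see also \cite{BN98}. The bound of one step is what makes a
termination assumption unnecessary.

The first and third cases of Lemma~\ref{lem:comm} resemble the square and loop
lemmas of reversible computation, which go back to Danos and Krivine
\cite{DK04}. Melgratti, Mezzina and Ulidowski \cite{MMU20} use such lemmas to
show that reverse steps make no new marking of an occurrence net reachable.
There a transition is reversed in one step, whereas here its effects are
retracted one constraint at a time.

\section{Conclusions}

Logical retraction is correct because the withdrawn constraint can be killed
first without losing the result. The argument rests on three features of the
rules: kill requests persist, a rule passes on exactly the justifications of
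its head, and retracting what a program rule has added restores what it has
removed. The last feature can fail when bodies contain arbitrary built-in
constraints. As in \cite{Fru17}, such programs are not covered, and neither are
semantics that prescribe the order of rule applications.

\begin{thebibliography}{MMU20}

\bibitem[BF13]{BF13}
H.~Betz and T.~Fr\"uhwirth.
Linear-logic based analysis of Constraint Handling Rules with disjunction.
\emph{ACM Transactions on Computational Logic}, 14(1), 2013. arXiv:1009.2900.

\bibitem[BN98]{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem[DK04]{DK04}
V.~Danos and J.~Krivine.
Reversible communicating systems.
In \emph{CONCUR 2004}, LNCS 3170. Springer, 2004.

\bibitem[Fr\"u17]{Fru17}
T.~Fr\"uhwirth.
Justifications in Constraint Handling Rules for logical retraction in dynamic
algorithms. arXiv:1706.07946, 2017.

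\bibitem[Fr\"u20]{Fru20}
T.~Fr\"uhwirth.
Justifications in Constraint Handling Rules for logical retraction in dynamic
algorithms: Theory, implementations, and complexity.
\emph{Fundamenta Informaticae}, 173(4), 2020.

\bibitem[Hin64]{Hin64}
J.~R. Hindley.
\emph{The Church--Rosser Property and a Result in Combinatory Logic}.
PhD thesis, University of Newcastle upon Tyne, 1964.

\bibitem[MMU20]{MMU20}
H.~Melgratti, C.~A. Mezzina, and I.~Ulidowski.
Reversing place transition nets.
\emph{Logical Methods in Computer Science}, 16(4), 2020. arXiv:1910.04266.

\bibitem[RBF09]{RBF09}
F.~Raiser, H.~Betz, and T.~Fr\"uhwirth.
Equivalence of CHR states revisited.
In \emph{6th International Workshop on Constraint Handling Rules}, 2009.

\bibitem[WGG00]{WGG00}
A.~Wolf, T.~Gruenhagen, and U.~Geske.
On the incremental adaptation of CHR derivations.
\emph{Applied Artificial Intelligence}, 14(4), 2000.

\end{thebibliography}

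\end{document}
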